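# The Limits of Over-Experimentation with Private Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much experimentation $N$ players can sustain in a bandit game with fully revealing successes, public actions, private payoffs and public cheap talk. Beliefs are pessimistic: whoever plays safe is thought to have had only failures. We fix the prior and let the period length $\Delta$ vanish. With two players, every equilibrium, pure or mixed, exceeds the efficient amount of experimentation by $O(\sqrt\Delta)$ in expectation. For any fixed $N$, the excess is asymptotically at most $\ln 2N$ in log-odds units, and it vanishes if players randomize only when no information is hidden. For this last class of equilibria and sufficiently optimistic priors, we determine the maximal amount of experimentation uniformly in $N$. It is asymptotic to the larger of the efficient amount and $N(\ln x)^2/(2\ln(1/\Delta))$, where $x$ is the ratio of the prior odds to the myopic cut-off odds. In this class, over-experimentation sets in at a group size of order $\ln(1/\Delta)\ln\ln(1/\Delta)$.

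JEL classification: C73, D83.

Keywords: Strategic Experimentation, Two-Armed Bandit, Private Payoffs, Cheap Talk, Over-Experimentation.

## 1 Introduction

People who try out a new technology usually see what their peers do more easily than how their peers fare. A farmer can tell whether his neighbors are still planting a new seed, but not what it has earned them. As long as they persist, he has reason to think that one of them has done well, and his own persistence gives them the same impression. This can offset the temptation to let others bear the cost of learning. It can also keep a whole village planting a seed that has failed everybody.

Heidhues, Rady and Strack (2012, 2015), henceforth HRS, establish the benign side of this mechanism. In their discrete-time model, public payoffs make experimentation stop at the single-agent cut-off. With private payoffs and cheap talk, sufficiently optimistic players can go on to the planner's cut-off. They can do so even under *pessimistic beliefs*, which treat an unexpected safe action as an admission of failure. We ask how far beyond the planner's cut-off such equilibria can go. We measure the amount of experimentation $L$ by the fall in log-odds that the players' failures would cause if they were all made public.

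Without restrictions on beliefs, $L$ can be proportional to the number of players $N$, whereas the efficient amount $L^*$ grows like $\ln N$. We give a bound for all Nash equilibria that is tight for patient players (Proposition 1).

Pessimistic beliefs change this when the prior is fixed and the period length $\Delta$ is small. A player can then prove his lack of success by pausing for a single period, which costs little. With two players, his opponent now knows everything, and below the planner's cut-off she has nothing to gain from bluffing. The expected excess of $L$ over $L^*$ is therefore $O(\sqrt\Delta)$ in every equilibrium (Proposition 2).

With more players, a pause leaves the others uncertain about each other, and they may punish it by concealing their results. For fixed $N$, we show that the excess is nevertheless at most $\ln 2N$ in the limit (Proposition 3). It vanishes in *essentially pure* equilibria, in which players randomize only when no information is hidden (Proposition 4). This class contains all pure equilibria and the efficient equilibrium that HRS construct with pessimistic beliefs.

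Our main result, Proposition 5, shows how large the group must be for this discipline to fail. Let $x$ be the prior odds divided by the odds at the myopic cut-off. For sufficiently optimistic priors, the largest amount of experimentation in an essentially pure equilibrium with cheap talk and pessimistic beliefs is
$$(1+o(1))\,\max\left\{L^*,\ \frac{N(\ln x)^2}{2\ln(1/\Delta)}\right\}$$
as $\Delta\to0$, uniformly in $N$.

The second term comes from a hierarchy of punishments. A player who pauses must sit out some periods before he learns the others' results. Each of these periods costs him as much as $y$ periods of useless experimentation, where $y$ denotes his normalized odds. A short wait thus enforces a longer one, which enforces a longer one still. On the other hand, each pause uncovers a share $1/N$ of the failures and lowers the log-odds by $L/N$. Multiplying the odds over the levels of the hierarchy gives roughly $\exp(N(\ln x)^2/2L)$. This must reach about $1/\Delta$ if the threat of losing one period is to support a non-negligible delay.

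The closest work besides HRS is Renault, Solan and Vieille (2025). They study two players who alternate and cannot communicate, under a refinement that also reads safe actions as failures. They find that pure equilibria can over-experiment, by a factor of at most two, and they construct Nash equilibria that go further. Their bounds range over all parameter values, while we fix the prior and shorten the periods. The first step in our two-player proof is a counterpart of their finding that nobody experiments below an "encouragement cut-off". Our bounds for mixed equilibria, and the analysis of more than two players, appear to be new.

Bolton and Harris (1999), Keller, Rady and Cripps (2005) and Hörner, Klein and Rady (2022) analyze public payoffs. In Dong (2018), an informed player encourages an uninformed one by experimenting. Rosenberg, Solan and Vieille (2007) and Murto and Välimäki (2011) have private payoffs but irreversible exit, which rules out the brief pauses that drive our results.

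Section 2 describes the game, and Section 3 develops the accounting used throughout. Section 4 treats groups of fixed size and Section 5 large groups. Section 6 concludes. Two proofs are in the Appendix.

## 2 The Model

There are $N\ge2$ players and periods $t=0,1,\dots$ of length $\Delta$. In each period, the players first send simultaneous public messages from a countable set. They then simultaneously choose a safe or a risky arm. Actions are public and payoffs private. Our upper bounds hold for any countable message set, so they cover the game without communication. Our constructions use two messages.

The safe arm pays 0. The risky arm has expected payoff $E_1>0$ in the good state and $E_0<0$ in the bad state. In the good state it yields a success with probability $\pi=1-q$, independently across players and periods. Otherwise it yields a failure. As in the continuous-time embedding of HRS, $q=e^{-\lambda\Delta}$ and the discount factor is $\delta=e^{-r\Delta}$. We write
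$$\rho=\frac\lambda r,\qquad \kappa=\frac{\delta\pi}{1-\delta},\qquad \langle t\rangle=\frac{1-\delta^t}{1-\delta}.$$
Note that $\kappa<\rho$, and that $\kappa\to\rho$ as $\Delta\to0$.

The *odds* of a belief $p$ are $pE_1/((1-p)|E_0|)$, and $x\in(0,\infty)$ denotes the odds of the common prior. The myopic cut-off is 1. The cut-offs of a single agent, of a planner who must give all players the same action, and of an unrestricted planner are
$$x^a=\frac1{1+\kappa},\qquad x^s=\frac{1-\delta}{1-\delta q^N},\qquad x^c=\frac1{1+N\kappa},$$
with $x^c\le x^s\le x^a$.

The symbols $\mathbb P$ and $\mathbb E$ always refer to the bad state. If $n$ is the total number of risky choices in that state, the *amount of experimentation* is $L=\lambda\Delta n$. The efficient amount in continuous time (Keller, Rady and Cripps 2005) is
$$L^*=\ln^+\big(x(1+N\rho)\big).$$
Whenever $\Delta\to0$, we hold $x$, $r$ and $\lambda$ fixed.

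Unless we say otherwise, an equilibrium is a perfect Bayesian equilibrium. A player who has had a success then plays risky forever. We call the other players *unsuccessful*. The following is Definition 1 of HRS, spelled out for $N$ players. (Numbered results of HRS refer to the 2012 version.)

**Definition 1.** *An equilibrium has pessimistic beliefs if a player who is not yet certain of the good state treats an unexpected safe action like an expected one. He conditions on the fact that its author has had only failures, infers nothing else from it, and goes on applying Bayes' rule.*

A public history is *regular* if it can arise when all players are unsuccessful and follow their strategies, except that in each period one of them may replace a risky action by the safe one. Definition 1 determines beliefs at regular histories. Our upper bounds under pessimistic beliefs impose no other restriction on beliefs.

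At a regular history, let $n_j$ be the number of player $j$'s experiments. Let $1/u_j$ be the probability that the others assign, conditional on the good state, to $j$ being unsuccessful. A safe action resets $u_j$ to 1. A message or a risky action multiplies $u_j$ by the ratio of its probability in the good state to its probability for an unsuccessful $j$. A risky action multiplies it by $1/q$ in addition. For a set $S$ of players, put
$$z=xq^{\sum_jn_j},\qquad X^S=z\prod_{j\notin S}u_j,\qquad x_i=X^{\{i\}},\qquad X=X^\emptyset .$$
Thus $z$ gives the odds if all experiments are known to have failed, $x_i$ the odds of an unsuccessful player $i$, and $X$ those of an outside observer. No information is hidden precisely when $X=z$.

Let $w_j=u_jq^{n_j}$. By the updating rule, each $w_j$ is a supermartingale in the bad state. Players randomize independently, so the same is true of
$$X^S=x\prod_{j\in S}q^{n_j}\prod_{j\notin S}w_j .$$
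Both statements remain true if one player is made to play safe.

## 3 Regret and the Planner's Cut-off

Fix an equilibrium with pessimistic beliefs and a regular history $h$, and count periods from $h$. Let $k_{it}$ indicate that player $i$ plays risky in period $t$, and let $K_t=\sum_ik_{it}$. We write $z_t$ and $X_t$ for values at the start of period $t$, and $x_{it}$ for $i$'s odds when he chooses his arm.

The *weight* of an event for an observer is his odds at $h$ times its probability in the good state. Suppose that a continuation $h'$ has probability $P>0$ in the bad state. By Bayes' rule, reaching $h'$ has weight $PX(h')$ for the outsider. Reaching it with $i$ unsuccessful has weight $Px_i(h')$ for $i$. Reaching it with everybody unsuccessful has weight $Pz(h')$.

The *regret* $W_i$ of an unsuccessful player is the amount by which his continuation payoff falls short of the payoff from knowing the state. We choose units so that playing risky today in the bad state costs 1. Playing safe in the good state then costs the weight of that event. If equilibrium play produces a history that is impossible in the bad state, the player becomes certain and incurs no further regret. Hence
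$$W_i=\mathbb E\sum_t\delta^t\big[k_{it}+(1-k_{it})x_{it}\big].\tag{1}$$

Define the *excess regret* $\ell_i=W_i-z/(1-\delta)$. We have $z=\sum_t\delta^t[(1-\delta)z_t+\delta(z_t-z_{t+1})]$ and $z_t-z_{t+1}\le\pi K_tz_t$, so
$$\ell_i\ge\mathbb E\sum_t\delta^t\big[k_{it}(1-z_t)+(1-k_{it})(x_{it}-z_t)-\kappa z_tK_t\big].\tag{2}$$
The middle term is non-negative. Summing over players, and noting that each can play safe forever, we obtain
$$\mathbb E\sum_t\delta^tK_t\Big(1-\frac{z_t}{x^c}\Big)\le\sum_i\ell_i,\qquad \ell_i\le\frac{x_i-z}{1-\delta}.\tag{3}$$

**Lemma 1.** *The following hold at every regular history.*

*(a) If $X=z<x^c$, nobody experiments again. In particular, once $z<x^c$, experimentation ends with the first period in which everybody plays safe.*

*(b) An unsuccessful player with $x_i<1-\delta$ plays safe.*

*(c) Let $\tau\le\infty$ be the first period by the end of which every member of $S$ has played safe. Then*
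$$\mathbb E\big[\delta^{\tau+1}(X_{\tau+1}-z_{\tau+1})\big]\le X^S-z+N\kappa z\,\mathbb E(1-\delta^{\tau+1}).$$

*Proof.* Part (a) follows from (3). For (b), playing risky entails a regret of at least 1, while playing safe forever entails $x_i/(1-\delta)$.

The left side of (c) is the outsider's discounted weight of the following event: somebody has succeeded by the end of period $\tau$, yet the history so far is possible in the bad state. On this event no member of $S$ had succeeded before $h$. Either another player had, which has weight at most $X^S-z$, or the first success came in a period $t\le\tau$. The second case contributes at most $\mathbb E\sum_{t\le\tau}\delta^{t+1}(z_t-z_{t+1})\le N\kappa z\,\mathbb E(1-\delta^{\tau+1})$. □

Part (c) also holds conditional on the current action of a member of $S$. His current mixing probability has no effect on beliefs once he has played safe.

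## 4 Groups of Fixed Size

### 4.1 Unrestricted Beliefs

As a benchmark, we bound experimentation in all Nash equilibria. We use only the fact that a player can, at any date, start to ignore the others. Let $\xi=x/x^a$.

**Proposition 1.** *In every Nash equilibrium, $\bar n=\mathbb En/N$ satisfies*
$$\pi\bar n+\xi q^{N\bar n}\le\min_{k\in\mathbb N_0}\,(\pi k+\xi q^k).\tag{4}$$
*Conversely, fix $\xi$, $\pi$ and an integer $\bar n$ that satisfies (4) strictly and has $\xi q^{N\bar n}\le1$. For $\delta$ close to 1, there is a Nash equilibrium in which each player experiments $\bar n$ times in the bad state.*

*Proof.* Let $\alpha_t$ be the probability, in the good state, that player $i$ plays risky in period $t$ with no earlier success of his own. Let $\beta_t$ be the probability that he plays risky in period $t$ in the bad state. Apart from the proceeds of his earlier successes, his normalized ex ante payoff from period $t$ on is
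$$v_t=\sum_{t'\ge t}\delta^{t'-t}(\xi\alpha_{t'}-\beta_{t'}).$$

In the good state, he reaches period $t$ unsuccessful with probability at least $q^t$. He could then experiment in exactly those periods $t'$ with $\xi q^{t'}>1$, and continue only after a success. Hence $v_t\ge\sum_{t'\ge t}\delta^{t'-t}(\xi q^{t'}-1)^+$.

In the combination $v_0+(1-\delta)\sum_{t\ge1}v_t$, every period has coefficient 1. Rearranging is legitimate because $\sum_t\alpha_t\le1/\pi$ and $\beta_t\ge0$. Therefore
$$\xi\sum_t\alpha_t-\mathbb En_i\ge\sum_t(\xi q^t-1)^+=\max_k\Big\{\frac{\xi(1-q^k)}\pi-k\Big\}.$$
The probability that $i$ ever succeeds in the good state is $\pi\sum_t\alpha_t\le1-\mathbb Eq^n$. Averaging over players and applying Jensen's inequality gives (4).

For the converse, let everybody experiment for $\bar n$ periods, report truthfully, and stop unless a success is reported. After a pause, the others play risky forever and reveal nothing. As $\delta\to1$, the regret from complying in period $t$ tends to $\bar n-t+\xi q^{N\bar n}/\pi$. The regret from pausing is at least that of a single agent, which tends to
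$$\min_k\,(k+\xi q^{t+k}/\pi)\ge\min_k\,(k+\xi q^k/\pi)-t.$$
So complying is strictly better for $\delta$ close to 1. A false report gains nothing, and stopping is optimal because $xq^{N\bar n}\le x^a$. □

These profiles are $N$-player versions of those in Renault, Solan and Vieille (2025, Section 5.1). If $\bar n$ is the single-agent optimum, the profile is an equilibrium for every $\delta$. Unrestricted equilibria thus reach $L\approx N\ln^+(x(1+\rho))$ however short the periods are.

### 4.2 Two Players

**Proposition 2.** *Let $N=2$. There is a constant $C$, depending only on $x$, $r$ and $\lambda$, such that for small $\Delta$ every equilibrium with pessimistic beliefs satisfies $\mathbb E(L-L^*)^+\le C\sqrt\Delta$.*

*Proof.* Let $\gamma=4\sqrt\pi<1$ and $\hat z=(1-\gamma)x^c$. We claim that at a regular history with $z\le\hat z$ and $u_i=1$, an unsuccessful player $j\ne i$ plays safe. At such a history $x_j=z$. By Lemma 1(b), the claim holds once the number of past experiments is large. We proceed by backward induction on that number.

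First, suppose that the claim holds at all regular continuations of a history with $z\le\hat z$. Player $i$ can pause twice, and afterwards play risky if and only if $j$ did so in the second of these periods. This yields $\ell_i\le(1+\delta)(x_i-z)$. Since $u_1+u_2-2\le u_1u_2-1$, (3) gives
$$\mathbb E\sum_t\delta^tK_t\Big(1-\frac{z_t}{x^c}\Big)\le2(X-z).\tag{5}$$

Next, consider a choice of arms at which $u_i=1$ and $z\le\hat z$, and assume the claim for all histories with more experiments. Let $\phi$ be the probability that $i$ experiments now. If $j$ pauses twice, he learns the result of that experiment. So $\ell_j\le-\delta\phi\kappa z$.

Suppose that playing risky is optimal for $j$, and condition on it. Let $\tau\ge1$ be his first safe period. In (2), pair $j$'s experiment in each period $t<\tau$ with $i$'s action in period $t+1$. Each pair contributes at least $\delta^t(1-z-2\kappa z)\ge\gamma\delta^t$. Later experiments by $j$ contribute non-negative terms. Thus
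$$\ell_j\ge-\phi\kappa z+\gamma\,\mathbb E\langle\tau\rangle-\kappa z\,\mathbb E\sum_{t>\tau}\delta^tK_t .$$
By (5) and Lemma 1(c) with $S=\{j\}$, the last expectation is at most
$$\frac2\gamma\cdot2\kappa z\,\mathbb E(1-\delta^{\tau+1})\le\frac{8\pi}\gamma\,\mathbb E\langle\tau\rangle.$$
As $\kappa z\le1$, the two bounds on $\ell_j$ imply
$$\pi\ge(1-\delta)\phi\kappa z\ge(\gamma-8\pi/\gamma)\,\mathbb E\langle\tau\rangle\ge2\sqrt\pi.$$
This contradiction proves the claim, and with it (5) whenever $z\le\hat z$.

Finally, let $n'$ count the experiments from the first period that starts with $z\le\hat z$, with $n'=0$ if there is none. Then $L\le L^*+O(\sqrt\Delta)+L'$, where $L'=\lambda\Delta n'$. By optional stopping, the sum in (5), taken from that period, has ex ante expectation at most $2x$. By Lemma 1(a), the $k$th of these experiments occurs within $k$ periods. Hence $\gamma\,\mathbb E\langle n'\rangle\le2x$, which gives $\mathbb E\min\{L',1\}=O(\sqrt\Delta)$.

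If $L'>1$, at least $1/(2\lambda\Delta)-3$ experiments occur with $z_t\le e^{-1/2}x^c$ and $\delta^t\ge e^{-1/\rho}$. So $\mathbb P(L'>1)=O(\Delta)$. Moreover, player $i$ experiments only if $xq^{n_i}w_j\ge1-\delta$. The maximal inequality for $w_j$ therefore gives
$$\mathbb P(L>l)\le\frac{2xe^{-l/2}}{q(1-\delta)}.$$
Integrating the smaller of these two bounds yields $\mathbb E(L'-1)^+=O(\Delta\ln(1/\Delta))$. □

Section 5.2 shows that the order $\sqrt\Delta$ is attained for optimistic priors.

### 4.3 More Than Two Players

With three or more players, one pause no longer forces disclosure. However, those who keep concealing bear a cost, and each of them can pause in turn. An induction on their number gives a bound for all equilibria with pessimistic beliefs.

**Proposition 3.** *Fix $N$ and the prior. As $\Delta\to0$, $\mathbb P(L>L^*+\ln2N)\to0$ uniformly over equilibria with pessimistic beliefs.*

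*Proof.* See Appendix. □

The refinement thus reduces the growth of experimentation in $N$ from linear to logarithmic. For exact results we restrict randomization.

**Definition 2.** *An equilibrium with pessimistic beliefs is essentially pure if, at regular histories, unsuccessful players randomize only when $X=z$.*

The equilibrium in Proposition 6 of HRS is essentially pure once babbling is replaced by a constant message and reports are binary.

In an essentially pure equilibrium, no $w_j$ ever rises along a regular history, and so no $X^S$ does. This has three consequences.

- Once all members of $S$ have played safe after $h$, we have $X\le X^S(h)$.
- We have $x_i\le xq^{n_i}$. By Lemma 1(b), the number of experiments is bounded over all regular histories.
- If a period starts at $h$ with $z(h)<x^c$, play in the bad state consists of a deterministic number $T(h)$ of periods with experiments, followed by none.

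Here and in Section 5.1, the letters $h$ and $g$ denote regular histories at the start of a period, with $z<x^c$. Let $h^j$ be the history one period after $h$ if $j$ plays safe. After this pause, $j$'s odds never exceed $x_j(h)$. From period $T(h^j)+2$ on, they are at most $z(h)$ and he plays safe. So (1) implies
$$\ell_j(h)\le\max\{x_j(h),1\}\,\big(\langle T(h^j)\rangle+2\big).\tag{6}$$

The next lemma says that experimentation below $x^c$ needs a substantial stock of hidden information. It adapts the last-experiment argument that HRS use for public payoffs.

**Lemma 2.** *Consider an essentially pure equilibrium and suppose $T(h)>0$.*

*(a) $X(h)\ge\min\{1/2,x^a\}$.*

*(b) If $T\le A$ at $h$ and at all its regular continuations, then*
$$2\big[X(h)-z(h)+N(N+1)A\pi\big]\ge1-z(h)/x^a.$$

*Proof.* Follow play from $h$ to the last period with experiments. Among those due to experiment in that period, pick one who has gone longest without playing safe, and let him pause. Call this a round. If experimentation continues after the pause, start a new round. By Lemma 1(a), every round but the last adds an experiment, so the procedure ends.

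Consider the player $i$ who pauses in the last round. Let $x_i$ be his odds at that point, and $z'$ the value of $z$ after his pause. Nobody experiments later, whether he pauses or not. By (1), complying gives him a regret of at least $1+\delta qz'/(1-\delta)$. Pausing gives at most $(1+\delta)x_i+\delta^2z'/(1-\delta)$. As he is willing to comply,
$$1\le(1+\delta)(x_i-z')+z'/x^a.\tag{7}$$
Since $z'\le x_i\le X(h)$, this proves (a).

By our choice of who pauses, every player plays safe during any $N$ consecutive rounds. If there are more than $N$ rounds, let $g$ be the start of the last $N+1$. Then $x_i\le z(g)$. Otherwise let $g=h$. In both cases $x_i\le z(g)+X(h)-z(h)$. At most $(N+1)A$ periods pass after $g$, so $z(g)-z'\le N(N+1)A\pi$. Substituting in (7) proves (b). □

**Lemma 3.** *Consider an essentially pure equilibrium. Let $z(h)\le(1-\gamma)x^c$ with $0<\gamma<1$, and let $S$ have $m$ members. Suppose $T(g)=0$ at every regular continuation $g$ in which all members of $S$ have played safe since $h$. Then*
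$$\langle T(h)\rangle\le3m\big(\max\{X(h),1\}/\gamma\big)^m .$$
*If $T\le A$ at $h$ and at all its regular continuations, the hypothesis is needed only for $g$ within $m+A$ periods of $h$.*

*Proof.* The cases $m=0$ and $T(h)=0$ are trivial. Otherwise some $j\in S$ plays risky in each of the first $T(h)-1$ periods, or experimentation would end sooner. By (2),
$$\ell_j(h)\ge\gamma\langle T(h)-1\rangle-(1-\gamma)\ge\gamma\langle T(h)\rangle-1.$$
Together with (6), this gives
$$\langle T(h)\rangle\le\frac{\max\{X(h),1\}}\gamma\,\big(\langle T(h^j)\rangle+3\big).$$
Now repeat the argument with $h^j$ and $S\setminus\{j\}$. □

**Proposition 4.** *Fix $N$, the prior and $\varepsilon>0$. For small $\Delta$, every essentially pure equilibrium has $L\le L^*+\varepsilon$ with probability 1.*

*Proof.* Fix $\gamma\in(0,1)$ and an integer $A\ge3N(\max\{x,1\}/\gamma)^N$. We show that for small $\Delta$, $T(h)\le A$ whenever $z(h)\le(1-\gamma)x^c$.

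Suppose not, and choose a violating $h$ with the largest number of past experiments. Then $T(h)=A+1$, and $T\le A$ at all later regular histories. Let $g$ be a regular continuation, within $N+A+1$ periods, in which everybody has played safe. Then
$$X(g)-z(g)\le z(h)-z(g)\le N(N+A+1)\pi,$$
while $1-z(g)/x^a\ge\gamma$. For small $\Delta$, Lemma 2(b) gives $T(g)=0$. Lemma 3 now yields $\langle A+1\rangle\le A$, which is false for $\delta$ close to 1.

It follows that $L\le L^*-\ln(1-\gamma)+N(A+1)\lambda\Delta$. As $\gamma$ is arbitrary, the proof is complete. □

## 5 Large Groups

The constant $A$ in the last proof is exponential in $N$. This suggests that a group of roughly logarithmic size in $1/\Delta$ might escape Proposition 4. Let $\bar L(N,\Delta)$ be the supremum of $\mathbb EL$ over essentially pure equilibria, and put
$$a=\ln x,\qquad\Lambda=\ln(1/\Delta),\qquad B=\max\Big\{L^*,\ \frac{Na^2}{2\Lambda}\Big\}.$$

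**Proposition 5.** *Suppose that $x>4(1+\rho)$ and that there are at least two messages. Then*
$$\lim_{\Delta\to0}\ \sup_{N\ge2}\ \left|\frac{\bar L(N,\Delta)}{B}-1\right|=0 .$$
*In particular, if $N\sim c\Lambda\ln\Lambda$ with $c>0$, then $\bar L/L^*\to\max\{1,\ c(\ln x)^2/2\}$.*

It suffices to prove the two bounds along sequences with $\Delta\to0$, passing to subsequences where convenient. Asymptotic statements below refer to such a sequence.

### 5.1 The Upper Bound

For constant $N$, the bound is Proposition 4. So let $N\to\infty$, and fix $\varepsilon>0$. Put
$$s=(1+\varepsilon)B/N,\qquad\hat z=e^{-Ns},\qquad\gamma=1-\hat z/x^c.$$
Then $1/s=O(\Lambda)$. Also $\gamma\to1$, because $\hat z/x^c\le e^{-\varepsilon L^*}$. We bound $T(h)$ for $z(h)\le\hat z$ by letting the players who hide the most pause first.

Suppose first that $X(h)\le1$. Let $c_0=\min\{1/2,1/(1+\rho)\}$ and
$$m=\min\big\{N,\ \lfloor\ln(1/c_0)/s\rfloor+1\big\}=O(\Lambda).$$
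Let $S$ consist of $m$ players with the largest $u_j$. Since $\sum_j\ln u_j=\ln X-\ln z$,
$$\ln X^S\le\Big(1-\frac mN\Big)\ln X+\frac mN\ln z\le-ms<\ln c_0 .$$
By Lemma 2(a), experimentation ends once all members of $S$ have played safe. Lemma 3 gives
$$\langle T(h)\rangle\le H:=3m\gamma^{-m}=e^{o(\Lambda)}.$$

Suppose next that $X(h)>1$, and let $j$ have the largest $u_j$. Then $\ln u_j\ge s$, so $X(h^j)\le x_j(h)\le e^{-s}X(h)$. Let $\theta$ be the first period with $X_{\theta+1}\le1$. By the previous case, $\langle T(h)\rangle\le\langle\theta\rangle+1+H$.

In each period $t<\theta$, either $j$ plays risky, or he plays safe and $x_{jt}\ge X_{t+1}>1$. Either way, the bracket in (2) is at least $\gamma$. The remaining periods contribute at least $-(1-\gamma)(1+H)$. So $\ell_j(h)\ge\gamma\langle T(h)\rangle-(1+H)$, and (6) gives
$$\langle T(h)\rangle\le\frac{\max\{e^{-s}X(h),1\}}\gamma\,\big(\langle T(h^j)\rangle+3+H\big).$$

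As $X(h)\le e^a$, at most $k=\lceil a/s\rceil=O(\Lambda)$ iterations lead to the first case. Hence
$$\langle T(h)\rangle\le(k+1)(3+H)\gamma^{-k}\exp\sum_{i\ge1}(a-is)^+\le\exp\Big(\frac{a^2}{2s}+o(\Lambda)\Big)\le\Delta^{-1/(1+\varepsilon)-o(1)}.$$
In particular $(1-\delta)\langle T(h)\rangle\to0$, so eventually $T(h)\le2\langle T(h)\rangle$. Taking $h$ to be the first history with $z\le\hat z$, we conclude that
$$L\le a+(1+\varepsilon)B+N\lambda\Delta\,(T(h)+1)=(1+\varepsilon+o(1))B.$$
If there is no such history, the bound is immediate. □

### 5.2 The Equilibria

Like the efficient equilibrium of HRS, our equilibria begin with concealment and end with disclosure. Beliefs follow Bayes' rule where possible, and a safe action is read as in Definition 1. Other zero-probability actions and messages cause no inference. As in HRS, a player who has become certain of the good state remains so. Successful players always play risky and are indifferent among messages. We therefore check only one-shot deviations by unsuccessful players who are not certain.

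**Disclosure.** In every period of this phase, each player reports whether he has had a success. A report of success by a player with $u_j>1$ makes the others certain. They then play risky forever and send a constant message. Until that happens, actions follow a stationary equilibrium of the game with public payoffs in which nobody experiments at $z\le x^a$.

Such an equilibrium exists. Only finitely many values of $z$ exceed $x^a$, and every discounted stochastic game with finitely many states and actions has a stationary equilibrium (Fink 1964). A false report of success is either ignored or leaves the liar to solve the single-agent problem, so it does not pay. This is the argument of Proposition 4 in HRS.

When one player's pause triggers disclosure, we assign the roles so that he has the largest regret, which we denote by $G(z)$. Let
$$W^s(z)=\min_{e\in\mathbb N_0}\Big\{\langle e\rangle+\frac{\delta^ezq^{Ne}}{1-\delta}\Big\}$$
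be the regret under the symmetric planner's solution. It is increasing in $z$, and the minimum is attained at $f(z)=\min\{e:zq^{Ne}\le x^s\}$.

**Lemma 4.** *$G(z)\ge W^s(z)-\mathbf 1_{\{z>x^a\}}$.*

*Proof.* See Appendix. □

Suppose that a player with odds $y$ triggers disclosure by pausing while all the others experiment. Since $W^s(z)\le1+\delta W^s(zq^{N-1})$, his regret is
$$y+\delta G(zq^{N-1})\ge W^s(z)+y-1-\mathbf 1_{\{z>x^a\}}.\tag{8}$$

**Reaching the planner's cut-off.** Let everybody play risky and send a constant message until $z\le x^s$ or somebody pauses, and then disclose. Complying gives regret $W^s(z)$, and each player's odds are $y=x^{1-1/N}z^{1/N}$. If $z>x^s$, then $y\ge1$, because $x^{N-1}\ge1+N\rho$. If $z>x^a$, then $y\ge\sqrt{xz}>2$. By (8), this is an essentially pure equilibrium, and it has
$$L\ge\ln(x/x^s).\tag{9}$$

For $N=2$, we can postpone disclosure by $R$ further periods. This raises the regret from complying by at most $2\pi R^2$. The slack $y-1-\mathbf 1_{\{z>x^a\}}$ in (8) stays bounded away from zero as long as $\pi R\to0$. So $R=\lfloor c/\sqrt\Delta\rfloor$ is sustainable for a small $c>0$. The order in Proposition 2 is therefore exact when $x>4(1+\rho)$.

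**Going beyond it.** Fix $\varepsilon\in(0,1)$ and now let $s=(1-\varepsilon)a^2/(2\Lambda)$.

Suppose that $Ns<(1+\varepsilon)L^*$ along the sequence. Then $N=O(\Lambda\ln N)$, so $N\Delta\to0$ and $1/x^s\sim1+N\rho$. By (9),
$$\bar L\ge L^*-o(1)\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}-o(1)\Big)B.$$

It remains to treat $Ns\ge(1+\varepsilon)L^*$. In this case $Ns\ge(1-\varepsilon)B$ and $N/\Lambda\to\infty$. We construct an essentially pure equilibrium with $L\ge(1-o(1))Ns$, which will complete the proof of Proposition 5. Define
$$\mu_m=xe^{-ms},\qquad M=\lfloor2\Lambda/a\rfloor-1,\qquad C=\frac1{1-x^{-\varepsilon}},$$
$$\bar T=\Big\lfloor\frac s{\lambda\Delta}\Big\rfloor,\qquad F=\Big\lceil\frac{\ln(x/x^s)}{(N-M)\lambda\Delta}\Big\rceil,\qquad R_0=\bar T-F-2 .$$
Then $\mu_{M+1}\ge x^\varepsilon$, $M/N\to0$, $x^s\to0$ and $\Delta R_0\to0$. Eventually $\mu_1\ge2$ and $R_0\ge1$.

First, we specify strategies during concealment. A player who has played safe at least once is a *defector*. The most recent one to become a defector is *on probation*. As in Abreu (1988), only the latest offender is punished. A period is *early* if $z>x^s$ and *late* otherwise. There is a public counter $R$, initially equal to $R_0$.

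Everybody sends a constant message and plays risky, except that an unsuccessful player on probation plays safe in late periods. After each period, the first applicable rule below is used.

1. If the player on probation played risky in this late period and also in the preceding period, the others become certain by Bayes' rule. They play risky forever and send a constant message. He acts as a single agent.
2. If several players became defectors, or if one did and $R=0$, disclosure begins.
3. If one player became the $m$th defector, he goes on probation and the counter becomes $R'=\min\{\lceil R/\mu_m\rceil,\ R-1\}$.
4. If the period was late, the counter falls by one, unless the player on probation played risky.

Disclosure also begins as soon as $z\le x^s$ and $R=0$. On the path of play, everybody experiments for $f(x)+R_0$ periods. Since $f(x)\ge(1-M/N)(F-1)$, we have $L\ge(1-o(1))Ns$. Players randomize only after truthful reports, when $X=z$.

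Second, we bound the number of defectors and the length of concealment, on and off the path. After $m\le M$ defections, the counter is at most $R_0/(\mu_1\cdots\mu_m)+C$. For $m=M-\lceil C\rceil-1$,
$$\ln(\mu_1\cdots\mu_m)=Ma-M^2s/2-O(1)=(1+\varepsilon)\Lambda-O(1)\ge\ln R_0 .$$
The counter is then at most $C+1$, and it is zero after $M$ defections. So there are never more than $M$ defectors during concealment, and there are at most $F$ early periods.

The first defection halves the counter, up to rounding. By rule 1, the counter cannot stand still in two consecutive late periods. So there are at most $R_0+2$ late periods, and concealment lasts at most $\bar T$ periods.

Non-defectors have $w_j=1$, and everybody has $w_j\ge q^{n_j}\ge e^{-s}$. A player whose opponents include $k$ defectors therefore has odds
$$x\ge y\ge\mu_{k+1}\ge x^\varepsilon>1.\tag{10}$$
In period $t$ we also have $y\ge xq^{(M+1)t}$ and $z\le xq^{(N-M)t}$. Once $N\ge3M+2$, it follows that $y\ge\sqrt{xz}$. Hence $y>2$ whenever $z>x^a$.

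Third, we compute regrets. For $K\in\{N-1,N\}$, let
$$J_K(z,R)=\begin{cases}\langle R\rangle+\delta^Rzq^{KR}/(1-\delta)&\text{if }z\le x^s,\\[2pt] 1+\delta J_K(zq^N,R)&\text{if }z>x^s.\end{cases}$$
By (1), a player who is not on probation has regret $J_N$ before the first defection and $J_{N-1}$ after it. Note that $J_K(z,0)=W^s(z)$.

The function $J_K$ is increasing in $z$. This is clear on intervals where $f$ is constant. The jump at $x^s$ equals $\delta^R(1-q^{KR})\ge0$, and the other jumps are discounted copies of it.

A player on probation with odds $y$ has regret
$$P(z,R,y)=J_{N-1}(z,R)+\delta^{f(z)}\langle R\rangle\big(yq^{f(z)}-1\big).$$

Fourth, we rule out deviations. Messages have no effect during concealment, so there are five cases.

*(i) A defector who is not on probation pauses.* His current regret rises from 1 to $y$. The counter is unaffected and $z$ is higher. By monotonicity of $J_{N-1}$, he does not gain.

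*(ii) The player on probation pauses in an early period.* We have $f(zq^{N-1})\le f(z)$. If $R\ge1$, (10) also gives $yq^{f(z)}\ge1$. Monotonicity of $J_{N-1}$ then yields
$$y+\delta P(zq^{N-1},R,y)-P(z,R,y)\ge(y-1)\big(1-(1-\delta)\langle R\rangle\big)=\delta^R(y-1)\ge0.\tag{11}$$

*(iii) The player on probation plays risky in a late period.* If rule 1 applies, his regret is at least that of a single agent with odds above $x^a$. It is thus at least $x^a/(1-\delta)$. Complying gives at most $xR_0+x^s/(1-\delta)$, which is eventually smaller.

If rule 1 does not apply, his regret changes by
$$1+\delta P(zq^N,R,yq)-P(z,R,y)=1-(1-\delta q)y\langle R\rangle-\delta^Rq^{(N-1)R}\,\frac z{x^s}.$$
This is at least $\frac12\min\{1,(N-1)\lambda\Delta R\}-(r+\lambda)x\Delta R$. Since $N\to\infty$ and $\Delta R_0\to0$, it is eventually non-negative for all $R\le R_0$.

*(iv) A player becomes the $m$th defector in a late period.* He plays safe for $R'+1$ periods with odds of at least $\mu_m$, where $R/\mu_m\le R'+1\le R$. Let $J_K(z,R)$ be his regret from complying. At most $K$ players experiment in each of these periods, so his regret from defecting is at least
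$$\mu_m\langle R'+1\rangle+\frac{\delta^Rzq^{KR}}{1-\delta}.$$
By concavity of $\langle\cdot\rangle$, we have $\mu_m\langle R'+1\rangle\ge\langle R\rangle$. So he does not gain.

*(v) A player becomes the $m$th defector in an early period.* If $R=0$, (8) and our bounds on $y$ show that he does not gain. So let $R\ge1$, $f=f(z)$ and $\bar z=zq^{Nf}$. Applying (10) to the first late period under compliance gives $yq^f\ge\mu_m$. By (11), his regret from defecting is at least $P(z,R',y)+\delta^{R'}(y-1)$. As $J_{N-1}\ge J_K$, this exceeds $J_K(z,R)$ by at least
$$\delta^f\Big\{(\mu_m-1)\langle R'\rangle+J_K(\bar z,R')-J_K(\bar z,R)\Big\}+\delta^{R'}(y-1).$$

If $R'=\lceil R/\mu_m\rceil$, the braces are at least $\mu_m\langle R'\rangle-\langle R\rangle\ge0$.

Otherwise $R'=R-1$ and $\lceil R/\mu_m\rceil=R$, which implies $R<C$. We have $\bar z>x^sq^N$, and $(1-\delta q^K)/(1-\delta q^N)\ge(N-1)/N$ by concavity. Hence
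$$J_K(\bar z,R)-J_K(\bar z,R')=\delta^{R'}\Big(1-\bar zq^{KR'}\,\frac{1-\delta q^K}{1-\delta}\Big)\le\delta^{R'}\eta,\qquad\eta=1-\frac{N-1}N\,q^{NC}.$$
It suffices to show that $y-1\ge\eta$. If $N\pi\le\sqrt\Delta$, then $\eta\to0$ while $y\ge x^\varepsilon$. If $N\pi>\sqrt\Delta$, then $F=O(\Lambda/\sqrt\Delta)$, because $x^s\ge1-\delta$. In that case $y\ge xq^{(M+1)F}\to x>2$, while $\eta\le1$.

No deviation pays, and Proposition 5 is proved. □

## 6 Conclusion

With public payoffs, experimentation stops at the single-agent cut-off. With private payoffs, pessimistic beliefs and short periods, the planner's cut-off becomes the limit. We proved this for all equilibria with two players, and for essentially pure equilibria with any fixed number of players. For optimistic priors, we also found the group size at which essentially pure equilibria pass this limit, and by how much.

Two questions remain open. First, for mixed equilibria with three or more players, we have bounded the limiting excess by $\ln2N$, but we do not know whether it can be positive. Second, the equilibria of Section 5.2 share with those of HRS the feature that a player who has become certain never changes his mind. Renault, Solan and Vieille (2025) exclude this. Our upper bounds continue to hold if it is excluded, since no unsuccessful player is certain at a regular history. We have not shown that the bound in Proposition 5 is then still attained.

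## Appendix

### Proof of Proposition 3

Let $\hat z=1/(2+2N^2\rho)$. For $z\le\hat z$ we have
$$1-z-N^2\kappa z\ge\tfrac12,\qquad1-z/x^c\ge\tfrac12,\qquad2N^3\kappa^2z^2\le\tfrac14 .$$
Consider a regular history $h$ at the start of a period with $z\le\hat z$, and a set $S$ of players. Define $\tau$ as in Lemma 1(c), with $\tau=0$ if $S$ is empty. Let
$$D(h,S)=\mathbb E(1-\delta^\tau),\qquad Y(h,S)=X^S-z.$$
Applying (3) after period $\tau$, and then Lemma 1(c), gives
$$(1-\delta)\,\mathbb E\sum_{t>\tau}\delta^tK_t\le2N\big[Y+N\kappa z(D+1-\delta)\big].\tag{12}$$
In each period $t<\tau$, some member of $S$ experiments. Summing (2) over $S$ and using (12), we get
$$(1-\delta)\sum_{j\in S}\ell_j\ge(1-z)D-N^2\kappa z(D+1-\delta)-2N^2\kappa z\big[Y+N\kappa z(D+1-\delta)\big],$$
and therefore
$$(1-\delta)\sum_{j\in S}\ell_j\ge\frac D4-Y-(1-\delta).\tag{13}$$

Fix $\eta\in(0,1)$. For small $\Delta$ there is an integer $k$ with $\eta/2\le1-\delta^k\le1-\delta^{k+1}\le\eta$. A player $j\in S$ can deviate as follows. He pauses now, which in the bad state leads to a random regular history $h'$. He then follows his equilibrium strategy for up to $k$ periods. As soon as all of $S\setminus\{j\}$ have played safe since $h'$, he plays safe forever. If this has not happened after $k$ periods, he plays risky forever.

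Write $D'=\mathbb ED(h',S\setminus\{j\})$. By Markov's inequality, he ends up playing risky forever in the bad state with probability at most $2D'/\eta$. His discounted number of risky choices in that state, multiplied by $1-\delta$, is thus at most $(1-\delta)+D'+2D'/\eta$. The event that a member of $S\setminus\{j\}$ succeeded before $h$ has weight $x_j-X^S$. On this event he plays risky from period $k+1$ on. Hence
$$(1-\delta)\ell_j\le Y+\eta X+(1-\delta)+4D'/\eta.\tag{14}$$
Since $u_j(h')=1$, the supermartingale property gives
$$\mathbb EX(h')\le X,\qquad\mathbb EY(h',S\setminus\{j\})\le Y+N\pi.$$

We now show by induction on $|S|$ that for each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for small $\Delta$,
$$D(h,S)\le\varepsilon X(h)+C_\varepsilon\big(Y(h,S)+\Delta\big)$$
for all equilibria and all such $h$. This is trivial for the empty set. For the induction step, combine (13) and (14) with $\eta=\varepsilon/(8N)$, and bound $D'$ by the induction hypothesis with $\varepsilon\eta/(32N)$ in place of $\varepsilon$.

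Finally, let $S$ contain all players, so that $Y=0$. Let $h$ be the start of the first period on the path with $z\le\hat z$, and let $n'$ count the experiments from then on. Set $n'=0$ if there is no such period. By Lemma 1(a) and (12), conditional on $h$,
$$\mathbb E(1-\delta^{n'})\le(1-\delta)\,\mathbb E\sum_t\delta^tK_t\le(N+1)(D+1-\delta).$$
By optional stopping, the ex ante expectation of $X(h)$ is at most $x$. As $\varepsilon$ is arbitrary, $\Delta n'\to0$ in probability, uniformly over equilibria. The result follows because
$$L\le\ln^+(x/\hat z)+\lambda\Delta(N+n')\quad\text{and}\quad\ln^+(x/\hat z)<L^*+\ln2N.\qquad\square$$

### Proof of Lemma 4

If $z\le x^a$, nobody experiments, and $G(z)=z/(1-\delta)\ge W^s(z)$.

In general, $G(z)$ is at least the players' average regret. Let $b_t=K_t/N$ and $c_t=b_0+\dots+b_{t-1}$. By (1), the average regret is the expectation of
$$\sum_t\delta^t\big[b_t+(1-b_t)zq^{Nc_t}\big].\tag{15}$$

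Fix a realization of $(b_t)$ and draw $U$ uniformly from $[0,1)$. Consider a symmetric planner who starts at odds $zq^N$. Until the first success, she lets everybody experiment in period $t$ if and only if $\lfloor c_{t+1}+U\rfloor>\lfloor c_t+U\rfloor$. This event has probability $b_t$. The number of earlier periods with experiments is $\lfloor c_t+U\rfloor\ge c_t-1$, so her odds in period $t$ are at most $zq^{Nc_t}$.

Her expected regret is therefore at most (15). It is also at least $W^s(zq^N)$, because the cut-off rule is optimal among symmetric policies. Hence $G(z)\ge W^s(zq^N)\ge W^s(z)-1$. □
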